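# Solvability of convex calibration problems for nonlinear stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-dependent parameters of a stochastic differential equation (SDE) can be calibrated by minimizing a convex functional over deterministic controls with box constraints. A minimizer is known to exist if the SDE is linear. This paper determines how far linearity can be weakened. For smooth control-affine SDEs with non-degenerate noise, all convex problems are solvable if and only if the SDE is a cascade, in which a nonlinear equation with uncontrolled diffusion drives a linear equation. The answer does not depend on the Tikhonov weight. For possibly degenerate noise and time-dependent bounds, the exact condition is that the stochastic flow be harmonic in the directions of the controlled noise. The examples include the stochastic Prandtl–Tomlinson model, a shear flow and the Lawson–Osserman map.

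## 1. Introduction

Models of noisy systems often contain parameters that vary in time, such as a temperature, a force or a volatility. Bartsch, Denk and Volkwein [2] treat their calibration as an optimization problem in a Hilbert space $\mathscr X$ of Itô processes:

$$
\begin{cases}
\min\ J(X,u)=j(X)+j_T(X(T))+\dfrac\kappa2\|u\|_{L^2}^2\\[1mm]
\text{subject to } dX=a(X,u)\,dt+b(X,u)\,dB,\quad X(0)=X_\circ,\quad u_{\mathsf a}\le u\le u_{\mathsf b}.
\end{cases}\tag{1.1}
$$

Here the control $u$ is deterministic and $\kappa\ge0$. They prove that a minimizer exists for all convex, lower semicontinuous $j,j_T$ that are bounded below, provided the SDE is linear [2, Theorem 4.5]. They also note that this hypothesis cannot simply be dropped [2, Remark 4.6].

We ask exactly which nonlinear SDEs share this property. We consider coefficients that are affine in the control. For ordinary differential equations this already guarantees existence, whatever the Lipschitz dependence on the state [4]. In that setting the necessity of convexity in the control was studied by Brunovský [3]. Any further obstruction in (1.1) is therefore due to the noise.

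Earlier existence results follow three lines.

- For linear dynamics and convex costs, one passes to convex combinations of a minimizing sequence; see [12, Chapter 2, Theorem 5.2] and [2].
- For nonlinear dynamics, one admits relaxed controls and enlarges the probability space [7]. It is known that oscillating controls in the diffusion create additional noise; see [6] and the recent strong formulation [9].
- For non-convex problems in Banach spaces, one proves existence after a small perturbation of the cost [1].

These results give sufficient conditions. We are not aware of a necessary condition on the state dependence of the coefficients.

Our main result is Theorem 5.7. For non-degenerate noise and any fixed $\kappa\ge0$, all convex problems (1.1) are solvable if and only if, in suitable linear coordinates $X=(Y,Z)$,

$$
\begin{aligned}
dY&=\tilde a(Y,u)\,dt+\tilde b(Y)\,dB,\\
dZ&=\big(A_0(u)Z+h_0(Y,u)\big)\,dt+\sum_{i=1}^m\big(A_i(u)Z+h_i(Y,u)\big)\,dB_i .
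\end{aligned}\tag{1.2}
$$

Either block may be absent. For every other SDE in our class, some convex quadratic problem has no solution. Theorem 4.4 gives a necessary and sufficient condition without non-degeneracy, for bounds that may depend on time.

Weak limits in $\mathscr X$ average out the additional noise, which smooths the coefficients. The main difficulty is that a change of the control can sometimes imitate this smoothing. We show that it cannot do so for all boxes, because the smoothing operators commute.

Section 2 fixes the notation and proves an abstract non-existence lemma. Section 3 identifies weak limits of states. The general criterion is proved in Section 4, and the structure (1.2) is derived in Section 5. Section 6 contains examples.

## 2. Notation and preliminaries

Let $B=(B_1,\dots,B_m)$ be a Brownian motion on $(\Omega,\mathscr F,\mathbb P)$, and put $B_0(t)=t$. Let $\mathscr F_\circ$ be a $\sigma$-algebra that is independent of $B$ and carries a standard Gaussian vector in $\mathbb R^d$. We use the completed filtration generated by $\mathscr F_\circ$ and $B$. Euclidean and Frobenius norms are written $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Step functions are right-continuous with finitely many jumps.

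As in [2], the space $\mathscr X$ consists of the processes

$$
Y(t)=Y_\circ+\sum_{i=0}^m\int_0^ty_i\,dB_i,\qquad
\|Y\|_{\mathscr X}^2=\mathbb E|Y_\circ|^2+\mathbb E\int_0^T|y|^2\,dt<\infty,
$$

with $Y_\circ$ being $\mathscr F_\circ$-measurable and $y=(y_0|\dots|y_m)$ progressively measurable. We call $y$ the *integrand* of $Y$. It is unique, $\mathscr X$ is a Hilbert space, and $Y\mapsto Y(t)\in L^2(\Omega;\mathbb R^d)$ is bounded uniformly in $t$ [2, Lemmas 2.1 and 2.2].

**Remark 2.1.** For a step function $h:[0,T]\to\mathbb R^m$, let $\mathbb P^h$ have density $\exp(\int_0^Th\cdot dB-\frac12\int_0^T|h|^2dt)$, and write $\mathbb E^h$ for its expectation. The functionals $Y\mapsto\mathbb E^h[\psi Y(t)]$, with $\psi$ bounded and $\mathscr F_\circ$-measurable, separate the points of $\mathscr X$. It therefore suffices to test weak convergence of a bounded sequence against them.

The first lemma explains why the Tikhonov term does not restore existence. We use Ekeland's principle [5] in the following form. If $c$ is continuous and bounded above on a complete metric space and $\varepsilon>0$, there is a point $A$ with $c(A')\le c(A)+\varepsilon\operatorname{dist}(A,A')$ for all $A'$.

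**Lemma 2.2.** *Let $S$ map a set $D$ into a Hilbert space, and let $k:D\to\mathbb R$ be bounded. Suppose that $S(D)$ is bounded, separable and closed, but not weakly closed. Then there is a continuous convex quadratic functional $j\ge0$ such that $j\circ S+k$ has no minimizer.*

*Proof.* Let $(e_l)$ be an orthonormal basis of the closed span of $S(D)$, and let $P_n$ project onto $e_1,\dots,e_n$. Some sequence in $S(D)$ converges weakly to a point $Y$ with $\rho:=\operatorname{dist}(Y,S(D))>0$. For compact positive semidefinite operators $A$, set

$$
q_A(X)=\langle A(X-Y),X-Y\rangle,\qquad c(A)=\inf_{u\in D}\big(q_A(S(u))+k(u)\big).
$$

The function $c$ is Lipschitz in the operator norm. Also $c\le\sup k$, since $q_A$ tends to zero along the above sequence. By Ekeland's principle there is an $A$ with $c(A+P_n/n)\le c(A)+\rho^2/(4n)$ for all $n$. Choose $X_n=S(u_n)$ such that

$$
q_A(X_n)+k(u_n)+\frac1n\|P_n(X_n-Y)\|^2\le c(A)+\frac{\rho^2}{2n}.
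$$

Then $(u_n)$ is a minimizing sequence for $c(A)$, and $\|P_n(X_n-Y)\|^2\le\rho^2/2$. A subsequence of $(X_n)$ converges weakly to some $Y'$ with $\|Y'-Y\|^2\le\rho^2/2$. Hence $Y'\notin S(D)$. Put

$$
j(X)=q_A(X)+\sum_l2^{-l}\langle X-Y',e_l\rangle^2 .
$$

The sum tends to zero along the subsequence and is positive on $S(D)$. So the infimum of $j\circ S+k$ equals $c(A)$ and is not attained. ∎

For $\eta=(\eta_1|\dots|\eta_m)\in\mathbb R^{d\times m}$ we define the constant-coefficient operator

$$
\Delta_\eta\varphi(y)=\sum_{l=1}^m\varphi''(y)[\eta_l,\eta_l].
$$

**Lemma 2.3.** *Let $\varphi$ be smooth and Lipschitz on $\mathbb R^d$.*

1) *If $\Delta_\eta\varphi=0$ on $x+\operatorname{ran}\eta$, then $\varphi$ is affine there.*
2) *We have $\Delta_\eta\varphi=0$ on $\mathbb R^d$ if and only if $\partial_v\varphi$ is constant for every $v\in\operatorname{ran}\eta$.*

*Proof.* 1) The function $\xi\mapsto\varphi(x+\eta\xi)$ is harmonic on $\mathbb R^m$ and has a bounded gradient. By Liouville's theorem it is affine.

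2) Suppose that $\Delta_\eta\varphi=0$. By 1), $s\mapsto\varphi(y+sv)-\varphi(y'+sv)$ is affine. It is also bounded, so $\partial_v\varphi(y)=\partial_v\varphi(y')$. The converse is clear. ∎

## 3. The state equation

We collect the coefficients in $f=(a|b)=(f_0|\dots|f_m)$. The letter $p$ denotes a control value.

**Assumption 3.1.** We have $f(x,p)=f^0(x)+\sum_{k=1}^rp_kf^k(x)$. The maps $f^k=(a^k|b^k)$ are smooth, with bounded derivatives of every positive order. The maps $f^1,\dots,f^r$ are linearly independent.

This assumption is in force from now on. Its last part only excludes redundant parameters.

Let $\mathscr U=L^2(0,T;\mathbb R^r)$. For step functions $u_{\mathsf a}\le u_{\mathsf b}$, let $\mathscr U_{\mathsf{ad}}$ be the set of $u\in\mathscr U$ between these bounds. Given a square-integrable $\mathscr F_\circ$-measurable $X_\circ$ and a bounded control $u$, we write $\mathcal S(u)\in\mathscr X$ for the solution of

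$$
dX=\sum_{i=0}^mf_i(X,u)\,dB_i,\qquad X(0)=X_\circ.\tag{3.1}
$$

**Lemma 3.2.** *The map $\mathcal S:\mathscr U_{\mathsf{ad}}\to\mathscr X$ is Lipschitz. Its range is bounded, separable and closed.*

*Proof.* For bounded $p,p'$ we have $|f(x,p)-f(y,p')|\le C|x-y|+C(1+|y|)|p-p'|$. The controls are deterministic and the second moments of the states are uniformly bounded. Gronwall's inequality thus gives Lipschitz continuity, and hence boundedness and separability.

Let $\mathcal S(v^n)\to Y$. After passing to a subsequence, $v^n\rightharpoonup v\in\mathscr U_{\mathsf{ad}}$. In $L^2(\Omega\times(0,T))$, the sequence $f(Y,v^n)$ converges strongly to the integrand of $Y$ and weakly to $f(Y,v)$. Hence $Y=\mathcal S(v)$. ∎

For a step control $u$, let $\Theta^u_t(x)$ solve (3.1) with $X_\circ=x$. We use the following facts from [10, Sections 4.5 and 4.6]. Almost surely, every $\Theta_t^u$ is a smooth diffeomorphism of $\mathbb R^d$, with derivatives continuous in $(t,x)$. These derivatives solve the formally differentiated equations. Consequently their moments of all orders are bounded uniformly in $(t,x)$.

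For $w\in\mathbb R^r$ put

$$
F(x)w=\sum_{k=1}^rw_kf^k(x),\qquad g^w(x)=\sum_{k=1}^rw_kb^k(x),\qquad Q^w\varphi(x)=\Delta_{g^w(x)}\varphi(x).
$$

**Definition 3.3.** The SDE has a *harmonic flow* if $Q^w\Theta^u_t=0$ almost surely for all step controls $u$, all $w\in\mathbb R^r$ and all $t\in[0,T]$.

The processes $\eta(t)=\partial_x\Theta_t^u(X_\circ)g^w(X_\circ)$ and $R(t)=(Q^w\Theta_t^u)(X_\circ)$ satisfy $R(0)=0$ and

$$
d\eta=\sum_{i=0}^mf_{i,x}(X,u)\eta\,dB_i,\qquad
dR=\sum_{i=0}^m\big(f_{i,x}(X,u)R+\Delta_\eta f_i(X,u)\big)\,dB_i.\tag{3.2}
$$

Thus $R=0$ if and only if $\Delta_\eta f(X,u)=0$. If $X_\circ$ is standard Gaussian, then by independence and continuity $R=0$ is equivalent to $Q^w\Theta^u_t=0$ on all of $\mathbb R^d$.

To describe weak limits, let $W$ be an $m$-dimensional Brownian motion on a second probability space $(\Omega',\mathbb P')$, with expectation $\mathbb E'$. On $\Omega\times\Omega'$ solve

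$$
d\tilde X=\sum_{i=0}^mf_i(\tilde X,u)\,dB_i+\mathbf 1_{[0,\delta)}\,g^w(\tilde X)\,dW,\qquad\tilde X(0)=X_\circ.\tag{3.3}
$$

The $dW$-integral has $\mathbb E'$-mean zero. By the stochastic Fubini theorem, $Y^\delta:=\mathbb E'\tilde X$ belongs to $\mathscr X$ and has integrand $\mathbb E'f(\tilde X,u)$. Part 2) of the next lemma is a form of the known effect of oscillating controls [6].

**Lemma 3.4.** *Let $u$ be a step control, and let $u^n$ be uniformly bounded controls with $u^n\rightharpoonup u$.*

1) *If the flow is harmonic, then $\mathcal S(u^n)\rightharpoonup\mathcal S(u)$.*
2) *If $u^n(t)=u(t)+\operatorname{sign}(\sin nt)\mathbf 1_{[0,\delta)}(t)\,w$, then $\mathcal S(u^n)\rightharpoonup Y^\delta$.*

*Proof.* Put $X^n=\mathcal S(u^n)$, and take $\delta=0$ in case 1). By Remark 2.1, conditioning on $\mathscr F_\circ$ and dominated convergence, it suffices to show $\mathbb E^hX^n(t)\to\mathbb E^hY^\delta(t)$ for deterministic $X_\circ$.

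Under $\mathbb P^h$, the generator of (3.1) at the control value $p$ is

$$
L^p\varphi=\varphi'\big(a(\cdot,p)+b(\cdot,p)h\big)+\frac12\sum_l\varphi''[b_l(\cdot,p),b_l(\cdot,p)].
$$

It satisfies $L^{p+z}=L^p+\sum_kz_kM_k^p+\frac12Q^z$, where

$$
M_k^p\varphi=\varphi'(a^k+b^kh)+\sum_l\varphi''[b_l^k,b_l(\cdot,p)].
$$

Let $\phi(s,x)$ be the mean of $\tilde X(t)$ under $\mathbb P^h\otimes\mathbb P'$ when (3.3) starts from $x$ at time $s$. Its $x$-derivatives are bounded and continuous. On each of the finitely many intervals where $u$, $h$ and $\mathbf 1_{[0,\delta)}$ are constant, it solves the backward Kolmogorov equation [8, Chapter 5]

$$
\partial_s\phi+L^{u(s)}\phi+\tfrac12\mathbf 1_{[0,\delta)}Q^w\phi=0 .
$$

Set $\chi_k^n(s)=\mathbb E^h[M_k^{u(s)}\phi(s,X^n(s))]$. Itô's formula gives

$$
\mathbb E^hX^n(t)-\mathbb E^hY^\delta(t)=\int_0^t(u^n-u)\cdot\chi^n\,ds+\frac12\int_0^t\mathbb E^h\Big[\big(Q^{u^n-u}-\mathbf 1_{[0,\delta)}Q^w\big)\phi(s,X^n(s))\Big]ds .
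$$

The last integral vanishes in both cases. In case 1), $\phi(s,\cdot)$ is an average of flow maps for a shifted step control, so $Q^z\phi=0$ for all $z$. In case 2) we use $Q^{-w}=Q^w$.

On each of the intervals above, $M_k^u\phi$ is continuous and grows at most quadratically in $x$. The $X^n$ have uniformly bounded moments, and $\mathbb E^h|X^n(s)-X^n(s')|^2\le C|s-s'|$. Hence the $\chi^n$ are bounded and equicontinuous on each interval, and so relatively compact in $L^2$. The first integral therefore tends to zero. ∎

## 4. The optimization problem

We fix an arbitrary $\kappa\ge0$ and admit the same costs as [2].

**Assumption 4.1.** Both $j:\mathscr X\to\mathbb R$ and $j_T:L^2(\Omega;\mathbb R^d)\to\mathbb R$ are convex and lower semicontinuous, with finite infimum.

**Definition 4.2.** The SDE is *convexly solvable* for given bounds if (1.1) has a minimizer for every $X_\circ$ and all $j,j_T$ satisfying Assumption 4.1.

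For the necessary conditions we take $X_\circ$ standard Gaussian. Let $u$ be a step control, $X=\mathcal S(u)$, and let $\eta$ be as in (3.2). Since $\Theta_t^u$ is a diffeomorphism independent of $X_\circ$, the law of $X(t)$ has full support. The Gram matrix

$$
G(t)=\big(\mathbb E\langle f^k(X(t)),f^l(X(t))\rangle\big)_{1\le k,l\le r}
$$

is thus positive definite, and it is continuous on $[0,T]$. Define

$$
\zeta_t(p)=G(t)^{-1}\Big(\mathbb E\big\langle f^k(X(t)),\Delta_{\eta(t)}f(X(t),p)\big\rangle\Big)_{1\le k\le r}.\tag{4.1}
$$

This deterministic vector is continuous in $t$ and affine in $p$. It depends on $u$ only through $u|_{[0,t)}$.

**Proposition 4.3.** *Let the SDE be convexly solvable for the bounds $u_{\mathsf a},u_{\mathsf b}$. Let $u\in\mathscr U_{\mathsf{ad}}$ be a step control such that $u\pm w$ lies between the bounds near $t=0$. Then almost surely, for all $t\in[0,T)$,*

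$$
\Delta_{\eta(t)}f(X(t),u(t))=F(X(t))\,\zeta_t(u(t)).\tag{4.2}
$$

*The $k$-th component of $\zeta_t(u(t))$ is non-positive if $u_k(t)=u_{\mathsf b,k}(t)$ and non-negative if $u_k(t)=u_{\mathsf a,k}(t)$.*

*Proof.* By Lemmas 2.2 and 3.2, the set $\mathcal S(\mathscr U_{\mathsf{ad}})$ is weakly closed. For small $\delta$, Lemma 3.4-2) then gives $Y^\delta=\mathcal S(v^\delta)$ with $v^\delta\in\mathscr U_{\mathsf{ad}}$. Comparing integrands, we get

$$
\mathbb E'f(\tilde X,u)-f(Y^\delta,u)=F(Y^\delta)(v^\delta-u).\tag{4.3}
$$

We expand the left side as $\delta\to0$. The following estimates hold in every $L^q(\Omega\times\Omega')$, $q<\infty$, uniformly in time. They follow from the Burkholder–Davis–Gundy and Gronwall inequalities.

The difference $D=\tilde X-X$ is $O(\delta^{1/2})$. Inserting this in its equation on $[0,\delta]$ gives

$$
D(\delta)=g^w(X_\circ)W(\delta)+O(\delta)=\eta(\delta)W(\delta)+O(\delta).
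$$

On $[\delta,T]$, the process $D-\eta W(\delta)$ solves the linearized equation with a forcing bounded by $C|D|^2$, so it is $O(\delta)$. Therefore $\tilde X-Y^\delta=D-\mathbb E'D$ is $O(\delta^{1/2})$ at all times, and equals $\eta W(\delta)+O(\delta)$ on $[\delta,T]$. Also $Y^\delta-X=O(\delta^{1/2})$.

Now apply Taylor's formula around $Y^\delta$. The linear term has $\mathbb E'$-mean zero. So the left side of (4.3) is $O(\delta)$ on $[0,\delta)$, and equals

$$
\frac\delta2\Delta_\eta f(X,u)+O(\delta^{3/2})\quad\text{on }[\delta,T].
$$

With $z^\delta=2(v^\delta-u)/\delta$, it follows that $F(Y^\delta)z^\delta\to\Delta_\eta f(X,u)$ in $L^2(\Omega\times(0,T))$.

The operators $z\mapsto F(Y^\delta)z$ on $\mathscr U$ converge in norm to $z\mapsto F(X)z$. The limit is bounded below, since $G$ is uniformly positive definite. Hence $z^\delta$ converges in $\mathscr U$ to some $z$ with $F(X)z=\Delta_\eta f(X,u)$. By (4.1), $z(t)=\zeta_t(u(t))$ almost everywhere. The signs follow from $v^\delta\in\mathscr U_{\mathsf{ad}}$. Right-continuity extends both statements to every $t<T$. ∎

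**Theorem 4.4.** *Under Assumption 3.1 the following statements are equivalent.*

1) *The SDE is convexly solvable for all step functions $u_{\mathsf a}\le u_{\mathsf b}$.*
2) *For every $X_\circ$ and all bounds, $u^n\rightharpoonup u$ in $\mathscr U_{\mathsf{ad}}$ implies $\mathcal S(u^n)\rightharpoonup\mathcal S(u)$ in $\mathscr X$.*
3) *The SDE has a harmonic flow.*

*Proof.* 1) ⇒ 3). Given a step control $u$, a vector $w$ and $\delta_0>0$, take the bounds $u_k\pm|w|\mathbf 1_{[0,\delta_0)}$. They coincide on $[\delta_0,T]$, so Proposition 4.3 gives $\Delta_\eta f(X,u)=0$ on $[\delta_0,T)$. Let $\delta_0\to0$ and use (3.2).

3) ⇒ 2). Choose a step control $u'$ with $\|u'\|_{L^\infty}\le\|u\|_{L^\infty}$ and $\|u-u'\|_{\mathscr U}\le\varepsilon$. Lemma 3.4-1) gives $\mathcal S(u^n-u+u')\rightharpoonup\mathcal S(u')$. By Lemma 3.2 for a larger box, these states are within $C\varepsilon$ of $\mathcal S(u^n)$ and $\mathcal S(u)$, respectively. Let $\varepsilon\to0$.

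2) ⇒ 1). The set $\mathscr U_{\mathsf{ad}}$ is weakly sequentially compact, and $J$ is weakly lower semicontinuous. ∎

## 5. Structure of the state equation

From now on the bounds are constant, as in [2].

**Assumption 5.1.** For some $p_*\in\mathbb R^r$, one of the following holds.

1) The first $d$ columns of $b(x,p)$ do not depend on $x$, and they are linearly independent at $p=p_*$.
2) The maps $b^0,\dots,b^r$ are bounded, and $b(x,p_*)b(x,p_*)^\top$ is positive definite uniformly in $x$.

In both cases there are an open ball $O$ around $p_*$ and a bounded continuous $\theta$ with $b(x,p)\theta(x,p)=I$ on $\mathbb R^d\times O$. In case 1) we choose $\theta$ with only its first $d$ rows non-zero.

Let $V_*$ be the space of all $v\in\mathbb R^d$ for which $\partial_vf^0,\dots,\partial_vf^r$ are constant, and put $A_i(p)=f_{i,x}(0,p)$. By Lemma 2.3,

$$
\Delta_\eta f(\cdot,p)=0\text{ for all }p\quad\Longleftrightarrow\quad\operatorname{ran}\eta\subset V_*.\tag{5.1}
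$$

**Definition 5.2.** The SDE is a *cascade* if some subspace $V\subset V_*$ contains $\operatorname{ran}g^w(x)$ for all $w,x$ and is invariant under all $A_i(p)$.

In the coordinates of $V^\perp\oplus V$, this is precisely the form (1.2). To test it, one only needs the smallest invariant subspace that contains these ranges.

### 5.1. Auxiliary results

In this subsection $X_\circ$ is standard Gaussian. For a box $K=\prod_k[\alpha_k,\beta_k]$, let $\mathcal Z(K)$ be the closed cone of affine maps $\zeta:\mathbb R^r\to\mathbb R^r$ with components

$$
\zeta^k(p)=\lambda_k(c_k-p_k),\qquad\lambda_k\ge0,\quad c_k\in[\alpha_k,\beta_k].
$$

**Lemma 5.3.** *Let the SDE be convexly solvable for all constant bounds. Let $u$ be a step control with values in the interior of $K$, and let $0<t<T$. Then $\zeta_t\in\mathcal Z(K)$ for every $w$, and almost surely*

$$
\Delta_{\eta(t)}f(X(t),p)=F(X(t))\zeta_t(p)\quad\text{for all }p\in\mathbb R^r.\tag{5.2}
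$$

*Moreover, $Q^w\Theta^u_t=0$ for every constant control $u$.*

*Proof.* The claims are invariant under scaling of $w$, so we may assume $u(0)\pm w\in K$. Replace $u$ by $p$ on $[t,T]$, and apply Proposition 4.3 to the smallest box containing $K$ and $p$. This gives (5.2), with one null set because both sides are affine in $p$.

It also gives $\zeta_t^k\le0$ on the half-space $\{p_k\ge\beta_k\}$ and $\zeta_t^k\ge0$ on $\{p_k\le\alpha_k\}$. For an affine map, these conditions say exactly that $\zeta_t\in\mathcal Z(K)$.

If $u\equiv p$, then $K$ can be shrunk to $p$. Hence $\zeta_t(p)=0$, and the last claim follows from (5.2) and (3.2). ∎

The next lemma allows us to move the state while $\eta$ stays fixed.

**Lemma 5.4.** *Let Assumption 5.1 hold, let $u$ be a step control with values in $O$, and let $t>0$. In case 2), suppose also that $b_{i,x}(X,u)\eta=0$ on $[0,t)$ for all $i$. If a closed set $\Gamma$ contains $(X_\circ,X(t),\eta(t))$ almost surely, then almost surely it contains $(X_\circ,y,\eta(t))$ for all $y\in\mathbb R^d$.*

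*Proof.* Fix $z\in\mathbb R^d$. By Girsanov's theorem there is an equivalent measure $\mathbb P_\varepsilon$ under which $B$ has drift $\varepsilon^{-1}\theta(X,u)z$ on $[t-\varepsilon,t]$. It agrees with $\mathbb P$ up to time $t-\varepsilon$.

The additional drift of $X$ is $z/\varepsilon$. That of $\eta$ is $\varepsilon^{-1}\sum_i(\theta z)_ib_{i,x}\eta$, which vanishes in both cases. Hence, in $L^2(\mathbb P_\varepsilon)$,

$$
X(t)=X(t-\varepsilon)+z+O(\varepsilon^{1/2}),\qquad\eta(t)=\eta(t-\varepsilon)+O(\varepsilon^{1/2}).
$$

So the $\mathbb P_\varepsilon$-law of $(X_\circ,X(t),\eta(t))$ converges weakly to the $\mathbb P$-law of $(X_\circ,X(t)+z,\eta(t))$. The former laws are carried by the closed set $\Gamma$, and therefore so is the limit. Now let $z$ run through $\mathbb Q^d$. ∎

**Lemma 5.5.** *Let Assumption 5.1-2) hold, and let the SDE be convexly solvable for all constant bounds. For a constant control $u\equiv p$ we have $b_{i,x}(X,p)\eta=0$ for all $i$.*

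*Proof.* Write $g=g^w$ and $Q=Q^w$. By Lemma 5.3, $Q\Theta_t=0$. For smooth $\varphi$, Itô's formula and (3.2) show that the $dB_i$-integrand of $Q(\varphi\circ\Theta_t)$ is $Q((\varphi'b_i)\circ\Theta_t)$. Using this twice and setting $t=0$, we obtain

$$
Qb_l(\cdot,p)=0,\qquad Q(b_{l,x}b_i)(\cdot,p)=0\qquad\text{for all }p .
$$

Take $p=sw$ and compare the highest powers of $s$. This gives $Qg_l=0$ and $Q(g_l'g_i)=0$.

Let $d\Xi=g(\Xi)\,dW$ with $\Xi(0)=x$. The generator of $\Xi$ is $Q/2$, so $g_l(\Xi)$ and $(g_l'g_i)(\Xi)$ are bounded martingales. For all $\tau>0$,

$$
\sup|g_l|^2\ge\sum_i\int_0^\tau\mathbb E'\big|(g_l'g_i)(\Xi(s))\big|^2ds\ge\tau\sum_i\big|(g_l'g_i)(x)\big|^2 .
$$

Hence $g_l'g_i=0$. For $\xi\in\mathbb R^m$, the matrix $g$ is thus constant along the integral curves of the vector field $g\xi$. These curves are therefore straight lines, and $g$ is constant on $x+\operatorname{ran}g(x)$.

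For every bounded random variable $\psi$, the function $\mathbb E[\psi\Theta_t]$ is smooth, Lipschitz and annihilated by $Q$. By Lemma 2.3-1) it is affine on $x+\operatorname{ran}g(x)$. It follows that almost surely

$$
\Theta_t(x+g(x)\xi)-\Theta_t(x)=\partial_x\Theta_t(x)g(x)\xi .
$$

The $dB_i$-integrand on the left is bounded uniformly in $\xi$, while that on the right is linear in $\xi$. So it vanishes. Inserting $x=X_\circ$ proves the claim. ∎

**Lemma 5.6.** *Let Assumption 5.1 hold, and let the SDE be convexly solvable for all constant bounds. Let $u$ be a step control with values in the interior of a box $K\subset O$. Suppose that $\mathbb P(\operatorname{ran}\eta(t)\not\subset V_*)>0$ for some $w$ and some $t<T$. Then there are $\hat\eta\in\mathbb R^{d\times m}$ and $\zeta\in\mathcal Z(K)\setminus\{0\}$ with*

$$
\Delta_{\hat\eta}f(y,p)=F(y)\zeta(p)\quad\text{for all }y,p.\tag{5.3}
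$$

*Proof.* By continuity we may take $t>0$. Suppose first that Lemma 5.4 applies at time $t$. Then (5.2) holds almost surely with $X(t)$ replaced by every $y$. Take $\zeta=\zeta_t$, and let $\hat\eta$ be a realization of $\eta(t)$ for which this holds and whose range is not in $V_*$. By (5.1), $\zeta\ne0$. This settles case 1) of Assumption 5.1.

In case 2), Lemma 5.5 makes the same argument available on the first interval on which $u$ is constant. We may therefore assume that $\operatorname{ran}\eta\subset V_*$ on that interval. Since $b$ is bounded, $b_{i,x}$ vanishes on $V_*$.

Let $\pi$ be the orthogonal projection onto $V_*^\perp$. Let $\dot\Phi=A_0(u)\Phi$ with $\Phi(0)=I$, and put

$$
\bar\eta(s)=\Phi(s)g^w(X_\circ),\qquad\beta(s)=\sup_x|\pi\Phi(s)g^w(x)| .
$$

The process $\bar\eta$ solves the equation of $\eta$ up to a forcing bounded by $C\beta$. Hence

$$
\|\eta(s)-\bar\eta(s)\|_4^2\le C\int_0^s\beta(\tau)^2\,d\tau.\tag{5.4}
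$$

Let $[0,t_0]$ be the largest initial interval on which $\beta=0$. On the first interval of $u$, the process $\eta$ has range in $V_*$ and thus equals $\bar\eta$. So $t_0>0$. By (5.4) and the hypothesis, $t_0<T$.

Just to the right of $t_0$ the control is constant, so $\Phi$ is given by a power series there. Thus there are $n\ge1$ and a bounded continuous $v\not\equiv0$ such that, uniformly in $x$,

$$
\pi\Phi(t_0+\varepsilon)g^w(x)=\varepsilon^nv(x)+O(\varepsilon^{n+1}).
$$

By (5.4), $\varepsilon^{-n}\pi\eta(t_0+\varepsilon)\to v(X_\circ)$ in $L^4$. Note that $\Delta_\eta f=\Delta_{\pi\eta}f$. Formula (4.1) now shows that $\varepsilon^{-2n}\zeta_{t_0+\varepsilon}$ converges to some $\zeta\in\mathcal Z(K)$. Dividing (5.2) by $\varepsilon^{2n}$ and passing to the limit gives

$$
\Delta_{v(X_\circ)}f(X(t_0),p)=F(X(t_0))\zeta(p).
$$

On $[0,t_0]$ the process $\eta=\bar\eta$ has range in $V_*$, so Lemma 5.4 applies at $t_0$. We obtain (5.3) for some $\hat\eta=v(x)\ne0$. Its range lies in $V_*^\perp$, so $\zeta\ne0$ by (5.1). ∎

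### 5.2. The main result

**Theorem 5.7.** *Let Assumptions 3.1 and 5.1 hold, and fix $\kappa\ge0$. The following statements are equivalent.*

1) *The SDE is convexly solvable for all constant bounds.*
2) *The SDE is a cascade.*
3) *The SDE has a harmonic flow.*

*If they fail, then (1.1) has no solution for some constant bounds, a standard Gaussian $X_\circ$, $j_T=0$ and a continuous convex quadratic $j\ge0$.*

*Proof.* 2) ⇒ 3). For $v\in V$ we have $f_i(x+v,p)=f_i(x,p)+A_i(p)v$ with $A_i(p)v\in V$. By uniqueness, $\Theta_t^u(x+v)-\Theta_t^u(x)$ is the solution of a linear SDE in $V$ with initial value $v$. So $\Theta_t^u$ is affine on $x+V$, and $Q^w\Theta_t^u=0$.

3) ⇒ 1) is contained in Theorem 4.4.

1) ⇒ 2). Choose $r+1$ boxes in $O$ with non-empty interiors, whose projections onto each coordinate axis are pairwise disjoint. We claim that the hypothesis of Lemma 5.6 cannot be met for all of them.

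Otherwise each box yields a relation (5.3) in which some $\lambda_k$ is positive. Two of these relations, with data $(\hat\eta,\lambda,c)$ and $(\hat\eta',\lambda',c')$, then satisfy $\lambda_k\lambda_k'>0$ for the same $k$. Comparing coefficients of $p$ in (5.3) gives

$$
\Delta_{\hat\eta}f^l=-\lambda_lf^l\quad(1\le l\le r),\qquad\Delta_{\hat\eta}f^0=\sum_l\lambda_lc_lf^l,
$$

and likewise for $\hat\eta'$. Operators with constant coefficients commute, so

$$
0=(\Delta_{\hat\eta}\Delta_{\hat\eta'}-\Delta_{\hat\eta'}\Delta_{\hat\eta})f^0=\sum_l\lambda_l\lambda_l'(c_l-c_l')f^l .
$$

Linear independence gives $c_k=c_k'$. This contradicts the choice of the boxes and proves the claim.

Hence there is a box $K$ such that $\operatorname{ran}\eta(t)\subset V_*$ almost surely, for all $w$, all $t<T$ and all step controls with values in the interior of $K$. Let $V\subset V_*$ be the smallest subspace with this property. Taking $t=0$ shows that $V$ contains every $\operatorname{ran}g^w(x)$.

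Fix such a control and $t<T$, and replace the control on $[t,T]$ by an interior point $p$ of $K$. The projection of $\eta$ onto $V^\perp$ vanishes, and hence so does its integrand. By (3.2) and right-continuity, $\operatorname{ran}A_i(p)\eta(t)\subset V$ almost surely. Thus $\{v\in V:A_i(p)v\in V\}$ has the property that defines $V$, and by minimality it equals $V$. Since $A_i$ is affine, $V$ is invariant under $A_i(p)$ for all $p\in\mathbb R^r$. So the SDE is a cascade.

Solvability was used only for a standard Gaussian $X_\circ$ and for the costs of Lemma 2.2. This proves the last statement. ∎

**Corollary 5.8.** *Let Assumptions 3.1 and 5.1 hold, and suppose that the columns of the matrices $g^w(x)$ together span $\mathbb R^d$. Then the SDE is convexly solvable for all constant bounds if and only if $a$ and $b$ are affine in $x$. For $d=1$ this applies whenever $b$ depends on the control.*

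*Proof.* The subspace in Definition 5.2 must be $\mathbb R^d$. ∎

## 6. Examples

### 6.1. Langevin dynamics and the Prandtl–Tomlinson model

Let $m=d$ and consider, under Assumption 3.1,

$$
dX=-\nabla U(X,u)\,dt+u_1\,dB.\tag{6.1}
$$

Here the temperature is among the calibrated quantities. For this class a single box decides the question.

**Proposition 6.1.** *Fix constant bounds with $u_{\mathsf a,k}<u_{\mathsf b,k}$ for all $k$. Then (6.1) is convexly solvable for these bounds if and only if every $U(\cdot,p)$ is a polynomial of degree at most two.*

*Proof.* Such potentials give a cascade with $V=\mathbb R^d$. Conversely, take an interior point $p$ with $p_1\ne0$, the control $u\equiv p$, and $w=(\rho,0,\dots,0)$ with small $\rho>0$. Let $H$ be the Hessian of $U(\cdot,p)$.

By Proposition 4.3 and Lemma 5.4, $\operatorname{tr}(\partial_lH(y)\,\eta(t)\eta(t)^\top)$ is deterministic for all $l$, $y$ and $0<t<T$. Almost surely,

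$$
\eta(t)\eta(t)^\top=\rho^2\big(I-2tH(X_\circ)\big)+o(t).
$$

So $\operatorname{tr}(\partial_lH(y)H(x))$ does not depend on $x$. Differentiating in $x_l$ at $x=y$ gives $|\partial_lH(y)|^2=0$. This holds for an open set of $p$, and hence for all $p$. ∎

After passing to the frame of the trap and rescaling the coordinates, the stochastic Prandtl–Tomlinson model of [2, Section 7.2] has a gradient drift and isotropic additive noise. If only the amplitudes of its cosine potentials are time-dependent controls, it is a cascade with $V=\{0\}$, and all convex problems are solvable. If the noise amplitude is a control as well, then for every box with interior and every $\kappa\ge0$ some convex problem has no solution.

### 6.2. A shear flow

In Theorem 5.7, "all constant bounds" cannot be replaced by one box. Consider

$$
dX_1=u_1\,dB_1,\qquad dX_2=u_2\sin X_1\,dt+u_1\,dB_2,
$$

with $u_{\mathsf a,1}<u_{\mathsf b,1}$. This SDE satisfies Assumption 5.1 and is not a cascade. It is convexly solvable if and only if $u_{\mathsf a,2}\le0\le u_{\mathsf b,2}$.

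Indeed, for $w=(\rho,0)$ we have $\zeta_t(p)=(0,-\rho^2p_2)$. The signs in Proposition 4.3 show that the condition is necessary.

Conversely, take a minimizing sequence with $u^n\rightharpoonup u$ and $(u_1^n-u_1)^2\rightharpoonup\gamma\ge0$. For $X_\circ=x$,

$$
\mathbb E^h\sin X_1^n(t)=\exp\Big(-\frac12\int_0^t(u_1^n)^2ds\Big)\sin\Big(x_1+\int_0^tu_1^nh_1\,ds\Big),
$$

and this converges uniformly in $t$. By Remark 2.1,

$$
\mathcal S(u^n)\rightharpoonup\mathcal S(v),\qquad v(t)=\Big(u_1(t),\ u_2(t)\,e^{-\frac12\int_0^t\gamma\,ds}\Big).
$$

If $u_{\mathsf a,2}\le0\le u_{\mathsf b,2}$, then $v$ is admissible. Since $\|v\|_{\mathscr U}\le\|u\|_{\mathscr U}$, it is a minimizer.

### 6.3. Degenerate noise

Assumption 5.1 cannot be omitted either. Every point of $\mathbb C\times\mathbb R$ lies on exactly one of the lines $s\mapsto(z(1+\mathrm is),s)$, $z\in\mathbb C$. On that line put $g=\chi(z)(\mathrm iz,1)$, where $\chi\ne0$ is real, smooth and compactly supported.

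The SDE $dX=u\,g(X)\,dB$ satisfies Assumption 3.1. Its flow $\Theta_t^u(x)=x+g(x)\int_0^tu\,dB$ is affine on each line and hence harmonic. The values of $g$ span $\mathbb R^3$ and $g$ is not affine, so the SDE is not a cascade.

For coefficients that are only Lipschitz, the flow need not even be affine along the controlled noise. Let $x$ be a quaternion, let $\mathrm e_1,\mathrm e_2,\mathrm e_3$ be the imaginary units, and set

$$
\Lambda(x)=x\,\mathrm e_1\bar x/|x|,\qquad\Lambda(0)=0 .
$$

Up to a constant factor, this is the Lipschitz map of Lawson and Osserman [11]. With $\Lambda_1$ its $\mathrm e_1$-component, consider on $\mathbb R^4\times\mathbb R$

$$
dX=u\Big(\sum_{l=1}^3\mathrm e_lX\,dB_l+\sqrt5\,X\mathrm e_1\,dB_4\Big),\qquad dP=\Lambda_1(X)\,dt .
$$

For $E=X\mathrm e_1\bar X$, Itô's formula gives

$$
d|X|^2=8u^2|X|^2dt,\qquad dE=4u^2E\,dt+u\sum_{l=1}^3(\mathrm e_lE-E\mathrm e_l)\,dB_l .
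$$

The drifts cancel in the quotient $\Lambda(X)=E/|X|$. Thus $(X,\Lambda(X),P)$ solves a control-affine SDE that is linear in the state. By Theorem 4.4, $u\mapsto(X,P)$ is weakly sequentially continuous, so all convex problems are solvable. Yet $\Lambda(x+sx\mathrm e_1)=\sqrt{1+s^2}\,\Lambda(x)$, which is not affine in $s$.

**Remark 6.2.** Our results concern the full class of costs in Assumption 4.1. They do not characterize solvability for the smaller class of costs that depend only on the mean of the state. For degenerate noise, we do not know whether constant bounds suffice in Theorem 4.4-1).
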